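\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\LJ}{\mathcal{L}_\mathsf{J}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\iJ}{\mathsf{iJT4}}
\newcommand{\iJCS}{\mathsf{iJT4}_{\mathsf{CS}}}

\begin{document}

\title{Finite Basic Modular Models\\for Intuitionistic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Marti and Studer's theorem that iJT4, with any constant specification, is sound and complete for basic modular models. The proof uses no infinite prime sets, and it refutes an unprovable formula with $n$ subformulas in a model with at most $2^n$ worlds.
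\end{abstract}

\section{Introduction}

In a justification logic, an assertion of knowledge names its evidence: the formula $t:A$ says that the term $t$ justifies $A$. The subject began with Artemov's Logic of Proofs $\LP$, whose terms stand for arithmetical proofs~\cite{Art01}. Mkrtychev~\cite{Mkr97} gave $\LP$ a symbolic semantics and Fitting~\cite{Fit05} a possible world semantics. From these grew the modular models of~\cite{Art12,KS12}, where a term denotes the set of formulas that it justifies.

Intuitionistic versions of $\LP$ were studied in connection with Heyting arithmetic by Artemov and Iemhoff~\cite{AI07} and by Dashkov~\cite{Das11}. Marti and Studer~\cite{MS16a,MS16b} considered the system $\iJCS$, which has just the justification axioms of $\LP$ over intuitionistic logic. The main theorem of~\cite{MS16a} is its completeness for basic modular models, for every constant specification $\CS$. The proof enumerates the language, obtains prime sets as limits of infinite chains, and assembles them into a canonical model. Marin, Padhiar and Shillito~\cite{MPS26} use the same method for a logic with explicit diamonds. Pischke~\cite{Pis20}, who treats intermediate logics in general, translates into the propositional language and appeals to completeness of the base logic for an infinite set of premises. The infinite construction is then part of the propositional theorem.

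For intuitionistic propositional logic, the subformulas of a single formula are enough to refute it; see~\cite[Chapter~2]{CZ97}. The obstacle to doing the same for $\iJCS$ is \emph{factivity}, the requirement that every justified formula be true. The constant specification and the operations on terms produce justifications for formulas outside any given finite set. In~\cite{MS16a} factivity is deduced from the truth lemma, which therefore has to cover the whole language.

The contribution of this paper is to remove that dependence. We let $t$ justify $A$ at a world $w$ when $w$ derives $t:A$ \emph{and $A$ is true from $w$ onwards}. Factivity then holds by definition, and the constant specification is respected because of soundness, which has to be proved in any case. The truth lemma is now needed only for the subformulas of the formula to be refuted. So the prime lemma, with its enumeration, its limit and its verification of primeness, is replaced by the choice of a maximal member of a finite family of sets. No other completeness theorem is used. The argument also bounds the number of worlds, which the canonical model does not.

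The ingredients have precedents. Making evidence factive by discarding false formulas is Mkrtychev's idea for classical $\LP$~\cite{Mkr97}, and our clause for $t:A$ is Fitting's~\cite{Fit05}, with the intuitionistic order as accessibility relation. Maximal sets that do not derive a given formula belong to Lindenbaum's method and also underlie the prime lemma of~\cite{MS16a}. Finite models for classical justification logics appear, for instance, in~\cite{Ach15,Stu15}. What we add is the combination of these ideas into a direct finite proof for $\iJCS$.

\section{Intuitionistic Justification Logic}

We recall the system of~\cite{MS16a} and the propositional rules that we need.

\begin{definition}[Terms and Formulas]
Let $c$, $x$ and $p$ range over countable sets of constants, variables and atomic propositions, respectively. Terms and formulas are given by
\begin{align*}
 t &::= c \mid x \mid (t\cdot t) \mid (t+t) \mid {!t},\\
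 A &::= p \mid \bot \mid (A\land A) \mid (A\lor A) \mid (A\to A) \mid t:A.
\end{align*}
We write $\LJ$ for the set of formulas. The subformulas of $t:A$ are $t:A$ itself and the subformulas of $A$.
\end{definition}

\begin{definition}[Derivability]
The axioms of $\iJ$ are the $\LJ$-instances of the schemes of a fixed Hilbert system for intuitionistic propositional logic, whose only rule is modus ponens, and of the following schemes:
\[
\begin{array}{ll}
 \text{application:} & s:(A\to B)\to(t:A\to (s\cdot t):B),\\
 \text{sum:} & s:A\to(s+t):A \quad\text{and}\quad t:A\to(s+t):A,\\
 \text{reflection:} & t:A\to A,\\
 \text{introspection:} & t:A\to {!t}:t:A.
\end{array}
\]
A \emph{constant specification} $\CS$ is an arbitrary set of pairs $(c,A)$ with $c$ a constant and $A$ an axiom. A set $\Gamma$ \emph{derives} $B$ in $\iJCS$, written $\Gamma\vdash B$, if $B$ can be obtained by modus ponens from members of $\Gamma$, axioms, and formulas $c:A$ with $(c,A)\in\CS$.
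\end{definition}

We abbreviate $\Gamma\cup\{A\}$ to $\Gamma,A$. By definition, derivability is monotone in $\Gamma$ and admits cut: if $\Gamma\vdash A$ and $\Gamma,A\vdash C$, then $\Gamma\vdash C$.

\begin{lemma}[Propositional Rules]\label{rules}
For all $\Gamma$, $A$, $B$ and $C$:
\begin{itemize}
 \item[$(\to)$] $\Gamma\vdash A\to B$ iff $\Gamma,A\vdash B$;
 \item[$(\land)$] $\Gamma\vdash A\land B$ iff $\Gamma\vdash A$ and $\Gamma\vdash B$;
 \item[$(\lor)$] $\Gamma,A\lor B\vdash C$ iff $\Gamma,A\vdash C$ and $\Gamma,B\vdash C$;
 \item[$(\bot)$] $\Gamma,\bot\vdash C$.
\end{itemize}
\end{lemma}

\begin{proof}
Rule $(\to)$ is the usual deduction theorem. From left to right, use modus ponens. Conversely, the set $\{D \mid \Gamma\vdash A\to D\}$ contains $A$, contains everything that $\Gamma$ derives, and is closed under modus ponens, by the theorems $A\to A$, $D\to(A\to D)$ and $(A\to(D\to E))\to((A\to D)\to(A\to E))$. Rules $(\land)$ and $(\bot)$ are modus ponens applied to the laws for conjunction and to $\bot\to C$. Rule $(\lor)$ follows from $(\to)$ and $(\land)$, since $(A\lor B)\to C$ is intuitionistically equivalent to $(A\to C)\land(B\to C)$.
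\end{proof}

\section{Finite Basic Modular Models}

We first state the semantics of~\cite{MS16a} and check soundness. Then we build a countermodel for a given unprovable formula.

\begin{definition}[Truth]\label{truth}
A \emph{structure} $(W,\leq,*)$ consists of a nonempty partially ordered set of worlds and, for each world $w$, a value $p^*_w\in\{0,1\}$ for every atomic proposition $p$ and a set $t^*_w\subseteq\LJ$ for every term $t$. Truth at a world is given by:
\begin{itemize}
 \item $w\vDash p$ iff $p^*_w=1$;
 \item $w\nvDash\bot$;
 \item $w\vDash A\land B$ iff $w\vDash A$ and $w\vDash B$;
 \item $w\vDash A\lor B$ iff $w\vDash A$ or $w\vDash B$;
 \item $w\vDash A\to B$ iff, for every $v\geq w$, $v\vDash A$ implies $v\vDash B$;
 \item $w\vDash t:A$ iff $A\in t^*_w$.
\end{itemize}
\end{definition}

\begin{definition}[Basic Modular Model]
A structure is a \emph{basic modular model for $\CS$} if the following hold for all worlds, terms and formulas:\footnote{The numbering is that of~\cite{MS16a}. We have corrected evident misprints in (1) and (M2).}
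\begin{itemize}
 \item[(1)] if $A\to B\in s^*_w$ and $A\in t^*_w$, then $B\in(s\cdot t)^*_w$;
 \item[(2)] $s^*_w\cup t^*_w\subseteq(s+t)^*_w$;
 \item[(3)] if $(c,A)\in\CS$, then $A\in c^*_w$;
 \item[(4)] if $A\in t^*_w$, then $t:A\in({!t})^*_w$;
 \item[(M1)] if $w\leq v$ and $p^*_w=1$, then $p^*_v=1$;
 \item[(M2)] if $w\leq v$, then $t^*_w\subseteq t^*_v$;
 \item[(F)] if $A\in t^*_w$, then $w\vDash A$ (factivity).
\end{itemize}
We call the model \emph{finite} if $W$ is finite. The sets $t^*_w$ may still be infinite.
\end{definition}

\begin{lemma}[Soundness]\label{sound}
For every $\CS$, each theorem of $\iJCS$ is true at every world of every basic modular model for $\CS$.
\end{lemma}

\begin{proof}
Regard the formulas $t:A$ as further atoms. By (M1) and (M2), the model is then an ordinary intuitionistic Kripke model, and the propositional axioms hold at every world of such a model~\cite[Chapter~2]{CZ97}. For application, suppose that $w\vDash s:(A\to B)$, $v\geq w$ and $v\vDash t:A$. Then $A\to B\in s^*_v$ by (M2), so $v\vDash(s\cdot t):B$ by (1). Sum, reflection and introspection restate (2), (F) and (4). The formulas $c:A$ with $(c,A)\in\CS$ hold by (3). Modus ponens preserves truth at a world since $\leq$ is reflexive.
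\end{proof}

For completeness, fix $\CS$ and a formula $G$ with $\nvdash G$. Let $S$ be the finite set of subformulas of $G$.

\begin{definition}[Worlds]
For $C\in S$, a set is \emph{$C$-maximal} if it is maximal under inclusion among the subsets of $S$ that do not derive $C$. Let $W$ consist of the sets that are $C$-maximal for some $C\in S$. From now on $w$ and $v$ range over $W$.
\end{definition}

\begin{lemma}\label{max}
Let $A,C\in S$.
\begin{itemize}
 \item[(a)] Every $\Gamma\subseteq S$ with $\Gamma\nvdash C$ is contained in a $C$-maximal set.
 \item[(b)] If $w$ is $C$-maximal, then $w\vdash A$ iff $w,A\nvdash C$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because $S$ is finite. For (b), if $w\vdash A$, then $w,A\nvdash C$ by cut. If $w,A\nvdash C$, then $A\in w$ by maximality.
\end{proof}

In particular, $W$ contains a $G$-maximal set and so is nonempty.

\begin{definition}[Countermodel]
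The structure $\M_G=(W,\subseteq,*)$ is defined by putting $p^*_w=1$ iff $w\vdash p$ and, for every term $t$ and every $A\in\LJ$,
\begin{equation}\label{ev}
 A\in t^*_w \quad\Longleftrightarrow\quad
 w\vdash t:A \ \text{ and }\ v\vDash A \text{ for all } v\supseteq w. \tag{E}
\end{equation}
\end{definition}

This is a recursion on formulas, carried out for all worlds at once. Indeed, \eqref{ev} determines where $t:A$ is true from where the shorter formula $A$ is true, just as Definition~\ref{truth} does for the connectives.

\begin{lemma}\label{model}
$\M_G$ is a basic modular model for $\CS$.
\end{lemma}

\begin{proof}
Conditions (M1) and (M2) hold because the defining properties pass from $w$ to larger worlds. For (F), take $v=w$ in~\eqref{ev}.

In (1), (2) and (4), the derivability required by \eqref{ev} comes from the application, sum and introspection axioms, respectively. For the required truth, let $v\supseteq w$.
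\begin{itemize}
 \item[(1)] If $A\to B\in s^*_w$ and $A\in t^*_w$, then $v\vDash A\to B$ and $v\vDash A$, so $v\vDash B$.
 \item[(2)] If $A\in s^*_w\cup t^*_w$, then $v\vDash A$.
 \item[(4)] If $A\in t^*_w$, then $v\vDash t:A$ by (M2).
\end{itemize}

We have now shown that $\M_G$ is a basic modular model for the \emph{empty} constant specification, for which (3) is vacuous. The axioms do not depend on the specification, so Lemma~\ref{sound}, applied to the empty one, makes every axiom true at every world of $\M_G$. If $(c,A)\in\CS$, then $w\vdash c:A$ and $A$ is an axiom. Hence $A\in c^*_w$ by~\eqref{ev}, which is (3).
\end{proof}

\begin{lemma}[Truth Lemma for Subformulas]\label{tl}
For all $A\in S$ and $w\in W$,
\[
 w\vDash A \quad\Longleftrightarrow\quad w\vdash A.
\]
\end{lemma}

\begin{proof}
We use induction on $A$, for all worlds at once, and the rules of Lemma~\ref{rules}. Let $w$ be $C$-maximal.
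\begin{enumerate}
 \item $A=p$. This is the definition of $p^*_w$.
 \item $A=\bot$. Both sides fail, the right one by $(\bot)$ and Lemma~\ref{max}(b).
 \item $A=B\land D$. Apply $(\land)$ and the induction hypothesis.
 \item $A=B\lor D$. By Lemma~\ref{max}(b) and $(\lor)$,
 \begin{align*}
  w\vdash B\lor D &\iff w,B\lor D\nvdash C\\
  &\iff w,B\nvdash C \ \text{ or }\ w,D\nvdash C\\
  &\iff w\vdash B \ \text{ or }\ w\vdash D,
 \end{align*}
 and the induction hypothesis applies.
 \item $A=B\to D$. If $w\vdash A$, then every $v\supseteq w$ that derives $B$ derives $D$, so $w\vDash A$ by the induction hypothesis. If $w\nvdash A$, then $w,B\nvdash D$ by $(\to)$, and Lemma~\ref{max}(a) gives a $D$-maximal $v\supseteq w\cup\{B\}$. By the induction hypothesis, $v\vDash B$ and $v\nvDash D$, so $w\nvDash A$.
 \item $A=t:B$. If $w\vDash A$, then $w\vdash A$ by~\eqref{ev}. If $w\vdash A$, then every $v\supseteq w$ derives $B$ by reflection, and so satisfies $B$ by the induction hypothesis. Hence $w\vDash A$ by~\eqref{ev}. \qedhere
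\end{enumerate}
\end{proof}

\begin{theorem}[Soundness and Completeness]
Let $\CS$ be any constant specification and $G$ a formula with $n$ subformulas. Then $G$ is a theorem of $\iJCS$ iff it is true at every world of every basic modular model for $\CS$. If $G$ is not a theorem, it fails in such a model with at most $2^n$ worlds.
\end{theorem}

\begin{proof}
Soundness is Lemma~\ref{sound}. Suppose that $\nvdash G$. By Lemma~\ref{model}, $\M_G$ is a basic modular model for $\CS$, and its worlds are among the $2^n$ subsets of $S$. By Lemma~\ref{max}(a), it has a $G$-maximal world $w$. Since $w\nvdash G$, Lemma~\ref{tl} gives $w\nvDash G$.
\end{proof}

\begin{remark}
The canonical model of~\cite{MS16a} also handles infinite sets of premises, although the theorem there is stated without premises. Our argument extends to that case at the cost of finiteness. Given $\Gamma\nvdash G$, take $S=\LJ$. Lemma~\ref{max}(a) then follows from Zorn's lemma, since derivations are finite, and the other proofs of lemmas are unchanged. A $G$-maximal world containing $\Gamma$ satisfies $\Gamma$ and refutes $G$.
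\end{remark}

\end{document}
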